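# Estimation of the Covariance Spectrum of Large Dimensional Data with an Overestimated Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment method studied by Yao, Kammoun and Najim estimates the distinct eigenvalues of a large covariance matrix and their multiplicities, provided that the number $L$ of distinct eigenvalues is known. This paper determines what the method returns when it is asked for $n>L$ eigenvalues. The observations are complex Gaussian, and their dimension $N$ is comparable to their number.

Three results are obtained. If $n\to\infty$ at any rate with $n=o(N)$, the estimates leave the real line and distribute themselves according to the equilibrium measure of an explicit algebraic curve, which has one component for each cluster of the sample spectrum. If the excess $d=n-L$ is fixed, the true eigenvalues are still estimated at rate $1/N$, with an explicit limit law that has no mean for $d=1$. Finally, the limiting probability that the estimate is a probability measure is $\exp(-(\mathcal E+o(1))d^2)$ for an explicit constant $\mathcal E$, equal to $7\zeta(3)/\pi^2$ for white data.

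## I. Introduction

Parametric estimators of a covariance spectrum require the number of distinct eigenvalues as an input. In array processing and wireless communications this number is seldom known, and an obvious precaution is to choose it too large. We study the consequences of that choice.

Let $\mathbf R_N$ be an $N\times N$ covariance matrix with distinct eigenvalues $\rho_1,\dots,\rho_L$ of multiplicities $N_1,\dots,N_L$. One observes the $M$ columns of $\mathbf R_N^{1/2}\mathbf X_N$, in the regime $N/M\to c$ and $N_i/N\to c_i$.

Mestre [2] estimated the $\rho_i$ under a separability condition, namely that the sample spectrum splits into $L$ clusters. Bai, Chen and Yao [3] and Yao, Kammoun and Najim [1] removed this condition by a method of moments. In [1], consistent estimates $\hat\gamma_k$ of $N^{-1}\mathrm{Tr}\,\mathbf R_N^k$ are inserted into the system
$$\sum_{j=1}^n\hat c_j\hat\rho_j^{\,k}=\hat\gamma_k,\qquad 0\le k\le 2n-1. \tag{1}$$
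For $n=L$, the solution is eventually real, and it is consistent and asymptotically Gaussian. Later work localized the moments [4], reconstructed general spectra from them [5], and selected or tested the order [6], [7]. To our knowledge, the solution of (1) has not been described for $n>L$.

We show that it is governed by the set
$$K=\Big\{u\in\mathbb C:\ c\sum_{i=1}^L\frac{c_i\rho_i^2}{|u-\rho_i|^2}\ge1\Big\}.$$
For $1\ll n\ll N$, the $\hat\rho_j$ trace out the boundary of $K$. No separability or regularity assumption is needed, so clusters that just touch and the hard edge $c=1$ are included. We also find the fluctuations for fixed $n>L$, and the rate at which real solutions with positive weights disappear.

The $\hat\rho_j$ are the poles of a Padé approximant, and spurious poles caused by noise go back to Froissart [8]. Gilewicz and Pindor [9] analyzed them at fixed order and small noise. For series with independent random coefficients, clustering on a circle was studied numerically in [10] and rigorously, away from the diagonal of the Padé table, in [11].

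Here the errors in the $\hat\gamma_k$ are dependent, they are polynomials of growing degree in the data, and no Gaussian approximation is available in our range of $n$. The main step is a lower bound on the least singular value of their Hankel matrix. It rests on an exact formula for the gradient of the estimated moments, combined with two known ideas: the sensitivity of Hankel singular values to Hankel perturbations [12], and a rotation argument of Kane [13].

Section II gives the assumptions and the background. Section III treats a growing order and Section IV a fixed order. The probability of an admissible solution is computed in Section V. Examples and a discussion follow in Sections VI and VII, and the technical lemmas are proved in the appendices.

## II. Main assumptions and general background

### A. Notations

$\mathcal P_k$ is the space of real polynomials of degree at most $k$. For a compact $E\subset\mathbb C$, $\|f\|_E$ is the supremum norm on $E$, and $E^r$ is the closed $r$-neighborhood of $E$. "With high probability" (w.h.p.) means with probability tending to one. Constants $C$ may depend on the model and on fixed parameters such as $r$, but not on $N$ or on degrees.

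We put $Q(x)=\prod_i(x-\rho_i)$ and $\gamma(f)=\sum_i\frac{N_i}{N}f(\rho_i)$. The Lagrange polynomials $\ell_i\in\mathcal P_{L-1}$ are defined by $\ell_i(\rho_j)=\delta_{ij}$.

### B. Main assumptions

The following assumptions are those of the central limit theorem in [1]. They are in force throughout.

**Assumption 1.** The integer $L$ and the eigenvalues $0<\rho_1<\dots<\rho_L$ are fixed.

**Assumption 2.** $N,M\to\infty$, with $N/M\to c\in(0,\infty)$ and $N_i/N\to c_i>0$.

**Assumption 3.** The $N\times M$ matrix $\mathbf X_N$ has i.i.d. standard complex Gaussian entries.

### C. Background on large random matrices and potential theory

Let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $\mathbf H=M^{-1}\mathbf X_N^H\mathbf R_N\mathbf X_N$, and let $\hat m(z)=M^{-1}\mathrm{Tr}(\mathbf H-z)^{-1}$. Put $a_i=cc_i\rho_i^2$ and
$$Z(u)=u+c\sum_ic_i\rho_i+\sum_i\frac{a_i}{u-\rho_i},\qquad h(u)=\sum_i\frac{a_i}{|u-\rho_i|^2},$$
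so that $K=\{h\ge1\}$.

The empirical law of the $\lambda_j$ converges almost surely to a law $F$. For $z\in\mathbb C^+$, its Stieltjes transform $m(z)$ is the unique solution in $\mathbb C^+$ of $Z(-1/m)=z$ [14]. The function $m$ extends continuously to $\mathbb R\setminus\{0\}$, and $F$ consists of the atom $(1-c)_+\delta_0$ and the density $\pi^{-1}\Im m$ [15]. Let $S$ be the support of this density. Its components are the clusters.

Replacing $(c,c_i)$ by $(N/M,N_i/N)$ defines $Z_N,F_N,m_N,S_N$. We write $w=-1/m$ and $\hat w=-1/\hat m$. The next lemma, in the spirit of [15], [16], is proved in Appendix A.

**Lemma 1.**

1. $K$ is a finite union of nondegenerate continua, its complement is connected, and $\partial K=\{h=1\}$. Each component of its interior contains some $\rho_i$. For $0\le r\le1$ and every polynomial $f$,
$$\|f\|_{K^r}\le\max_i|f(\rho_i)|+C\|f'\|_{K^r}. \tag{2}$$
2. $Z$ maps $\hat{\mathbb C}\setminus K$ conformally onto $\hat{\mathbb C}\setminus S$, with inverse $w$. Every neighborhood of $S$ contains $S_N$ for large $N$.
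3. Let $\nu(d\lambda)=\lambda F(d\lambda)$. For some $\alpha>0$, one has $\nu([x-r,x+r])\ge r^\alpha$ for all $x\in S$ and all small $r$.

Let $\omega$ be the equilibrium measure of $K$ and $\kappa$ its logarithmic capacity. We use the following standard facts [17, Ch. 3–5]. The Green function $g(u)=\int\log|u-v|\,d\omega(v)-\log\kappa$ is continuous and vanishes exactly on $K$. The Bernstein–Walsh inequality states that
$$|f(u)|\le e^{kg(u)}\|f\|_K\qquad(\deg f\le k). \tag{3}$$
In particular, $\|f\|_K\ge\kappa^k$ if $f$ is monic of degree $k$. The same statements hold for $S$.

The monic Fekete polynomials $T_k$ of $K$ satisfy $\|T_k\|_K^{1/k}\to\kappa$, and $|T_k|^{1/k}e^{-g}\to\kappa$ uniformly on $\{g\ge\varepsilon\}$. Since $K$ is symmetric about $\mathbb R$, taking the real or imaginary parts of the coefficients of a polynomial does not increase its norm on $K$.

### D. The estimator of order $n$

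For a polynomial $f$, define
$$\hat\gamma(f)=\Big(1-\frac MN\Big)f(0)+\frac{M}{2\pi\mathbf iN}\oint f(\hat w(z))\,z\,\hat m'(z)\,dz, \tag{4}$$
the contour being a large circle. The numbers $\hat\gamma_k=\hat\gamma(x^k)$ are the moment estimates of [1], with the indexing of the integral identity derived in its Appendix A. We have $\hat\gamma_0=1$, and $\hat\gamma_k$ is a real polynomial of degree $2k$ in the real and imaginary parts of $\mathbf X_N$.

With $m_N$ in place of $\hat m$, the right side of (4) equals $\gamma(f)$, as the substitution $z=Z_N(u)$ shows. We put
$$G_N=N(\hat\gamma-\gamma),\qquad \Delta_N=M(\hat m-m_N).$$
Let $p_f$ be the polynomial part of the Laurent expansion of $f\circ\hat w$ at infinity. Let $\nabla$ be the gradient in the $2NM$ standard real Gaussian coordinates of $\mathbf X_N$.

**Lemma 2.** Let $w_t=-1/((1-t)m_N+t\hat m)$. For every real polynomial $f$,
$$G_N(f)=-\frac1{2\pi\mathbf i}\oint\Delta_N(z)\int_0^1f(w_t(z))\,dt\,dz, \tag{5}$$
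$$N\frac{\partial\hat\gamma(f)}{\partial\lambda_j}=p_f'(\lambda_j),\qquad |N\nabla\hat\gamma(f)|^2\ge\frac{2\rho_1}M\sum_j\lambda_jp_f'(\lambda_j)^2. \tag{6}$$

*Proof.* For a smooth family $m_t$ we have $\partial_t[f(-1/m_t)\partial_zm_t]=\partial_z[f(-1/m_t)\partial_tm_t]$. Integration by parts gives
$$\partial_t\oint f(-1/m_t)\,z\,\partial_zm_t\,dz=-\oint f(-1/m_t)\,\partial_tm_t\,dz.$$
Linear interpolation between $m_N$ and $\hat m$ yields (5). Varying $\mathbf H$ yields
$$N\,d\hat\gamma(f)=\frac1{2\pi\mathbf i}\oint f(\hat w(z))\,\mathrm{Tr}\big((z-\mathbf H)^{-2}d\mathbf H\big)\,dz=\mathrm{Tr}\big(p_f'(\mathbf H)\,d\mathbf H\big).$$
Hence $|N\nabla\hat\gamma(f)|^2=2M^{-2}\,\mathrm{Tr}\big(p_f'(\mathbf H)^2\mathbf X_N^H\mathbf R_N^2\mathbf X_N\big)$. It remains to use $\mathbf R_N^2\ge\rho_1\mathbf R_N$. ∎

**Lemma 3.** Suppose $2n-1\le\min(N,M)$. Then $(\hat\gamma_1,\dots,\hat\gamma_{2n-1})$ has a density. Almost surely, (1) has a unique complex solution up to permutation. Its nodes $\hat\rho_j$ are the zeros of the real monic polynomial $P_n$ of degree $n$ determined by
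$$\hat\gamma(P_nq)=0\qquad\text{for all }q\in\mathcal P_{n-1}.$$

*Proof.* The nonzero $\lambda_j$ have a joint density, and $p'_{x^k}$ has degree exactly $k-1$. By (6), the map from these eigenvalues to the moments has full rank almost everywhere, so the moments have a density.

Consequently, the Hankel matrix $\boldsymbol\Gamma_n=(\hat\gamma_{j+k})_{0\le j,k<n}$ is almost surely invertible, and $P_n$ has simple zeros. Gauss quadrature then provides a solution of (1).

Conversely, as in [1], any solution gives $\boldsymbol\Gamma_n=\mathbf V\,\mathrm{diag}(\hat c_j)\mathbf V^T$ with $\mathbf V$ a Vandermonde matrix. The nodes are therefore distinct and determine the weights. Moreover $\prod_j(x-\hat\rho_j)$ satisfies the equations defining $P_n$. ∎

## III. Location of the estimates when the order grows

The main result is the following.

**Theorem 1.** Let $n=n_N\to\infty$ with $n/N\to0$, and let $\hat\rho_1,\dots,\hat\rho_n$ be the nodes of (1). Then
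$$\frac1n\sum_{j=1}^n\delta_{\hat\rho_j}\longrightarrow\omega\qquad\text{weakly, in probability.}$$

**Remark 1.** The measure $\omega$ has no atoms, and its support is the whole curve $\{h=1\}$. This curve meets $\mathbb R$ in finitely many points, so the proportion of real estimates tends to zero.

**Remark 2.** By Lemma 1, the curve has as many components as $S$, and $Z$ maps $\omega$ to the equilibrium measure of $S$. The separability condition thus reappears in an estimator designed to avoid it: it holds exactly when the estimates draw $L$ disjoint curves.

We need two lemmas, proved in Appendices B and C. Both hold simultaneously for all the polynomials concerned, so they apply to random polynomials.

**Lemma 4.** Fix $r\in(0,1]$. There is a tight sequence $\xi_N$ such that w.h.p., for all real polynomials $f$,
$$|G_N(f)|\le\xi_N\|f\|_{K^r},\qquad \|f'\|_K\le C\|p_f'\|_{S^r}.$$

**Lemma 5.** Let $k\to\infty$ with $k=o(N)$, and fix $\varepsilon>0$. W.h.p., for all $p\in\mathcal P_k$,
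$$\frac1M\sum_j\lambda_jp(\lambda_j)^2\ge e^{-\varepsilon k}\|p\|_S^2.$$

*Proof of Theorem 1.* We establish a small ball inequality, apply it to the Hankel forms of $\hat\gamma$, deduce bounds on $P_n$, and pass to the zeros.

### A. A dimension-free small ball inequality

**Lemma 6.** Let $\mathbf A(X)$ be a real symmetric $n\times n$ matrix whose entries are polynomials of degree at most $D$ in a standard Gaussian vector $X$. Assume that it is almost surely invertible, and let $s$ be its least singular value.

Suppose that on an event $\mathcal A$, every unit eigenvector $v$ with eigenvalue in $[-1,1]$ satisfies $|\nabla(v^T\mathbf Av)|\ge\eta$, the gradient being taken with $v$ frozen. Then
$$\mathbb P(\mathcal A,\ s\le t)\le nDt/\eta\qquad(0<t\le1).$$

*Proof.* The function $s$ is locally Lipschitz. Consider a point where $s$ is positive and differentiable, and take a unit vector $v$ with $\mathbf Av=\pm sv$. The function $|\mathbf A(\cdot)v|-s(\cdot)$ is nonnegative and vanishes at that point. Hence $\nabla s=\pm\nabla(v^T\mathbf Av)$ there.

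Following [13], let $X'$ be an independent copy of $X$ and put $X_\theta=X\cos\theta+X'\sin\theta$. For all but finitely many $\tau$, $\det(\mathbf A(X_\theta)^2-\tau^2)$ is a nonzero trigonometric polynomial of degree at most $2nD$. The equation $s(X_\theta)=\tau$ then has at most $4nD$ solutions, so
$$\int_0^{2\pi}|\partial_\theta s(X_\theta)|\,\mathbf 1_{s(X_\theta)\le t}\,d\theta\le4nDt.$$
The vectors $X_\theta$ and $\partial_\theta X_\theta$ are independent and standard Gaussian. Taking expectations gives $2\sqrt{2\pi}\,\mathbb E[|\nabla s|\mathbf 1_{s\le t}]\le4nDt$, and the claim follows. ∎

### B. Invertibility of the Hankel forms

**Proposition 1.** Let $W=1$, or $W=x-b$ with $b$ a real interior point of $K$ such that $Q(b)\ne0$. For each $\varepsilon>0$, w.h.p., every $f\in\mathcal P_{n-1}$ satisfies
$$\max_{q\in\mathcal P_{n-1},\ \|q\|_K\le1}|N\hat\gamma(Wfq)|\ge e^{-\varepsilon n}\|f\|_K.$$

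*Proof.* By John's ellipsoid theorem, $\mathcal P_{n-1}$ has a Euclidean norm with $\|f\|_K\le|f|\le\sqrt n\|f\|_K$. Let $\mathbf A$ be the matrix of the form $N\hat\gamma(Wfq)$ in an orthonormal basis. Its entries have degree at most $4n$ in the data. Its determinant is a nonzero polynomial in the moments, so $\mathbf A$ is almost surely invertible by Lemma 3.

Put $\delta=\varepsilon/7$. Choose $r$ so that the Green functions of $K$ and $S$ are at most $\delta$ on $K^r$ and $S^r$ respectively. Let $\mathcal A$ be the event on which $\xi_N\le n$, the bounds of Lemma 4 hold, and the bound of Lemma 5 holds with $k=2n$ and exponent $\delta$. Then $\mathbb P(\mathcal A)\to1$.

On $\mathcal A$, let $v$ be a unit eigenvector with eigenvalue $\theta\in[-1,1]$, and put $\beta=\|v\|_{K^r}\ge n^{-1/2}$. Testing the eigenvector equation against $\ell_i$ gives
$$N_iW(\rho_i)v(\rho_i)=\theta\langle v,\ell_i\rangle-G_N(Wv\ell_i).$$
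The right side is at most $C(\sqrt n+n\beta)\le Cn\beta$ in absolute value. Thus $|v(\rho_i)|\le C\beta n/N=o(\beta)$.

Let $\varphi=Wv^2$. Since $|W|\ge r$ on $\partial K^r$, the maximum principle gives $\|\varphi\|_{K^r}\ge r\beta^2$. On the other hand, $\varphi(\rho_i)=o(\beta^2)$. By (2), $\|\varphi'\|_{K^r}\ge\beta^2/C$ for large $N$.

We now apply in turn (3), Lemma 4, the analogue of (3) for $S$, and Lemma 5 with (6):
$$\frac1{Cn}\le\|\varphi'\|_{K^r}\le e^{2\delta n}\|\varphi'\|_K\le Ce^{4\delta n}\|p_\varphi'\|_S\le Ce^{5\delta n}|N\nabla\hat\gamma(\varphi)|.$$
Since $v^T\mathbf Av=N\hat\gamma(\varphi)$, Lemma 6 applies with $\eta=e^{-6\delta n}$. It gives
$$\mathbb P(\mathcal A,\ s\le e^{-7\delta n})\le4n^2e^{-\delta n}\to0.$$
When $s>e^{-\varepsilon n}$, the choice $q=\mathbf Af/|\mathbf Af|$ proves the proposition. ∎

### C. Bounds on $P_n$

We show that for every $\varepsilon>0$ and every $b$ as above, w.h.p.,
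$$\|P_n\|_K\le e^{\varepsilon n}\kappa^n,\qquad |P_n(b)|\ge e^{-\varepsilon n}\kappa^n. \tag{7}$$
Both bounds use the identity $N\hat\gamma=G_N$ on multiples of $Q$. It removes the factor $N$, and so allows $n$ to grow arbitrarily slowly. Fix $\delta>0$, and choose $r$ with $g\le\delta$ on $K^r$.

Let $T$ be the product of $Q$ and the real part of $T_{n-L}$. It is monic, and $\|T\|_K\le\kappa^ne^{o(n)}$. For $q\in\mathcal P_{n-1}$ with $\|q\|_K\le1$, Lemma 4 gives w.h.p.
$$|N\hat\gamma((P_n-T)q)|=|G_N(Tq)|\le ne^{2\delta n}\|T\|_K.$$
Proposition 1 with $W=1$ yields $\|P_n-T\|_K\le ne^{3\delta n}\|T\|_K$. This proves the first bound.

Next write $P_n=(x-b)f+P_n(b)Q/Q(b)$, where $f$ is monic of degree $n-1$. For the same polynomials $q$,
$$|N\hat\gamma((x-b)fq)|=\Big|\frac{P_n(b)}{Q(b)}G_N(Qq)\Big|\le Cne^{\delta n}|P_n(b)|.$$
Proposition 1 with $W=x-b$ yields $\kappa^{n-1}\le\|f\|_K\le Cne^{2\delta n}|P_n(b)|$. This proves the second bound.

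### D. Distribution of the zeros

The last step is the classical argument for asymptotically extremal polynomials [18]. By Lemma 1, we can choose a point $b$ as above in each of the finitely many components of the interior of $K$.

Let $U_n=n^{-1}\log|P_n|-\log\kappa$. By (3) and (7), every subsequence has a further subsequence along which, almost surely, $U_n\le g+o(1)$ on $\mathbb C$ and $U_n(b)\to0$ at the chosen points. Such a sequence of subharmonic functions is relatively compact in $L^1_{\rm loc}$. Any limit $U$ is subharmonic, with $U\le g$ and $U(b)\ge0$. The maximum principle gives $U=0$ in the interior of $K$.

By Jensen's formula, the mean of $U_n$ on any large circle centered at $0$ is at least that of $g$. Thus $U=g$ on a large annulus, and the maximum principle gives $U=g$ on the connected set $\mathbb C\setminus K$.

Since $\partial K$ has zero area, $U_n\to g$ in $L^1_{\rm loc}$. Taking Laplacians shows that $n^{-1}\sum_j\delta_{\hat\rho_j}$ converges vaguely to $\omega$. As $\omega$ has mass one, the convergence is weak. ∎

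## IV. Fluctuations of the estimator for a fixed order

We first identify the limit of $G_N$. Square brackets denote divided differences, with repeated nodes allowed. The next lemma is derived in Appendix D from the central limit theorem of Bai and Silverstein.

**Lemma 7.** On each $\mathcal P_k$, $G_N$ converges in distribution to a centered Gaussian linear functional $G$ with
$$\mathbb E\,G(f)G(\tilde f)=\sum_{j\ge1}\frac1j\sum_{i_1,\dots,i_j}a_{i_1}\cdots a_{i_j}\,f'[\rho_{i_1},\dots,\rho_{i_j}]\,\tilde f'[\rho_{i_1},\dots,\rho_{i_j}]. \tag{8}$$
Let $\Lambda(f)=G(Q^2f)$, and let $\sigma(f)$ be its standard deviation. For all $\varepsilon>0$, $k\ge0$ and $f\in\mathcal P_k$,
$$\frac{\|f\|_K}{C(k+1)}\le\sigma(f)\le C_\varepsilon e^{\varepsilon k}\|f\|_K. \tag{9}$$

In particular, every vector $(\Lambda(x^j))_{j\le k}$ has a density. Almost surely, therefore, there is a unique monic polynomial $\Pi_d$ of degree $d$ with $\Lambda(\Pi_dq)=0$ for all $q\in\mathcal P_{d-1}$. Its zeros are simple and differ from the $\rho_i$.

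**Theorem 2.** Let $n=L+d$ with $d\ge1$ fixed. The solution of (1) can be labeled so that, jointly,
$$N(\hat\rho_i-\rho_i)\xrightarrow{\mathcal D}\frac{G\big((x-\rho_i)\ell_i^2\,\Pi_d\big)}{c_i\,\Pi_d(\rho_i)}\quad(i\le L),\qquad\prod_{j>L}(x-\hat\rho_j)\xrightarrow{\mathcal D}\Pi_d.$$
Moreover, $\hat c_i-N_i/N=O_P(1/N)$ for $i\le L$, and $\hat c_j=O_P(1/N)$ for $j>L$.

**Remark 3.** The polynomial $\Pi_d$ plays the role of the Froissart polynomial of [9]. For $d=1$, the spurious eigenvalue converges to $\Lambda(x)/\Lambda(1)$, which has a Cauchy law. The limit of $N(\hat\rho_i-\rho_i)$ is then
$$\frac1{c_i}\left(G\big((x-\rho_i)\ell_i^2\big)-\frac{\Lambda(1)^2}{Q'(\rho_i)^2\,\Lambda(x-\rho_i)}\right).$$
The first term is the Gaussian limit for $n=L$, and the second is not integrable. A single superfluous eigenvalue thus gives heavy tails to the errors on all the true ones.

*Proof of Theorem 2.* By Skorokhod's representation, we may assume that $G_N\to G$ almost surely on $\mathcal P_{2n-1}$. Write $P_n=QA+B/N$, with $A$ monic of degree $d$ and $B\in\mathcal P_{L-1}$. Orthogonality to $Qx^k$ for $k<d$ and to the $\ell_i$ reads
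$$G_N(Q^2Ax^k)+\tfrac1NG_N(QBx^k)=0,$$
$$\tfrac{N_i}NB(\rho_i)+G_N(QA\ell_i)+\tfrac1NG_N(B\ell_i)=0.$$
This linear system converges to an invertible block triangular one. Hence $A\to\Pi_d$ and $B(\rho_i)\to-G(Q\Pi_d\ell_i)/c_i$.

Since $\rho_i$ is a simple zero of $Q\Pi_d$, the nearby zero of $P_n$ satisfies
$$N(\hat\rho_i-\rho_i)\to\frac{G(Q\Pi_d\ell_i)}{c_iQ'(\rho_i)\Pi_d(\rho_i)}.$$
This is the stated limit, because $Q=Q'(\rho_i)(x-\rho_i)\ell_i$. The other zeros converge to those of $\Pi_d$.

Finally, $\hat c_j=\hat\gamma(L_j)=\gamma(L_j)+G_N(L_j)/N$, where the $L_j$ are the Lagrange polynomials of the nodes $\hat\rho_j$. These polynomials converge, and $L_j(\rho_i)=\delta_{ij}+O(1/N)$. This gives the assertions on the weights. ∎

## V. Probability of an admissible solution

Call the solution of (1) *admissible* if its nodes are real and its weights are positive. By Gauss quadrature, this is equivalent to the positive definiteness of $\boldsymbol\Gamma_n$.

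**Theorem 3.** For $n=L+d$, the probability of an admissible solution converges to a number $\pi_d$ as $N,M\to\infty$. One has $\pi_1=1/2$, and
$$\lim_{d\to\infty}\frac{\log\pi_d}{d^2}=-\mathcal E,\qquad\mathcal E=4\iint_{\mathbb C^+\times\mathbb C^+}\log\left|\frac{u-\bar v}{u-v}\right|d\omega(u)\,d\omega(v)\in(0,\infty).$$

*Proof.* We reduce the problem to a volume estimate, solve an energy problem on the real line, and prove matching bounds.

### A. Reduction to a Gaussian cone

Consider the basis $N^{-1/2}\ell_1,\dots,N^{-1/2}\ell_L,Q,\dots,Qx^{d-1}$. In it, the matrix of $N\hat\gamma(fq)$ converges in distribution to $\mathrm{diag}(c_i)\oplus(\Lambda(x^{j+k}))_{0\le j,k<d}$, which is almost surely invertible. Hence
$$\pi_d=\mathbb P\big(\Lambda(q^2)>0\text{ for all }q\in\mathcal P_{d-1}\setminus\{0\}\big).$$
In particular, $\pi_1=1/2$.

For $D\in\{2d-1,2d\}$, let $\|\Lambda\|_*=\sup|\Lambda(f)|/\sigma(f)$, the supremum being over nonzero $f\in\mathcal P_{D-1}$. Let $\sigma_k$ be the minimum of $\sigma$ over real monic polynomials of degree $k$. By Gram–Schmidt orthogonalization, $\|\Lambda\|_*^2$ has the $\chi^2_D$ law, and $(\Lambda(x^k))_{k<D}$ has density
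$$(2\pi)^{-D/2}\prod_{k<D}\sigma_k^{-1}\;e^{-\|\Lambda\|_*^2/2}=\kappa^{-2d^2}e^{o(d^2)}e^{-\|\Lambda\|_*^2/2}. \tag{10}$$
The equality uses $\sigma_k=\kappa^ke^{o(k)}$, which follows from (9).

### B. An energy problem on the real line

Let $\Phi(x,y)=g(x)+g(y)-\log|x-y|$ and $J(\mu)=\iint\Phi\,d\mu\,d\mu$. On the circle $\mathbb R\cup\{\infty\}$, $\Phi$ is minus the logarithm of the chordal distance, plus a continuous function of each variable. It is thus lower semicontinuous, and $J$ is nonnegative on differences of probability measures of finite energy.

Let $\mu_*$ be the mixture, under $\omega(du)$, of the Cauchy laws with center $\Re u$ and scale $|\Im u|$. Under such a law, the mean of $\log|v-\cdot|$ is $\log\max(|v-u|,|v-\bar u|)$. Since $\log\kappa=\iint\log|u-v|\,d\omega\,d\omega$, we obtain
$$\int\log|x-y|\,d\mu_*(y)=g(x)+\log\kappa\quad(x\in\mathbb R),\qquad\int g\,d\mu_*=\frac{\mathcal E}2.$$
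The second identity shows that $\mathcal E$ is finite. It is positive because its integrand is.

It follows that $\int\Phi(x,y)\,d\mu_*(y)$ equals the constant $V=\mathcal E/2-\log\kappa$. For every probability measure $\mu$ of finite energy, $J(\mu)=V+J(\mu-\mu_*)\ge V$. Weak compactness of empirical measures and lower semicontinuity then give
$$\inf_{t_0,\dots,t_{D-1}\in\mathbb R}\ \sum_{k<l}\Phi(t_k,t_l)\ge\big(V-o(1)\big)\frac{D^2}2. \tag{11}$$

### C. Upper bound

Take $D=2d-1$, fix $\varepsilon>0$, and let $d$ be large. The event $\|\Lambda\|_*>d^2$ has probability at most $2^de^{-d^4/4}$, so we may discard it.

If $\Lambda$ is positive on squares, then $\Lambda=\sum_{j\le d}x_j\delta_{y_j}$ on $\mathcal P_{D-1}$, with $x_j>0$ and $y_j\in\mathbb R$. For every real $y$ there is $q\in\mathcal P_{d-1}$ with $\|q\|_K\le1$ and $|q(y)|\ge e^{(d-1)g(y)-\varepsilon d}$. Indeed, take $q=1$ if $g(y)\le\varepsilon$, and otherwise take the real or imaginary part of $T_{d-1}/\|T_{d-1}\|_K$.

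Applying this at $y_j$ and using (9), we get
$$x_je^{(D-1)g(y_j)}\le e^{2\varepsilon d}\Lambda(q^2)\le e^{4\varepsilon d}.$$
Therefore
$$|\Lambda(f)|\le de^{4\varepsilon d}\sup_{\mathbb R}|f|e^{-(D-1)g}\qquad(f\in\mathcal P_{D-1}).$$

Define recursively $f_k=\prod_{l<k}(x-t_l)$, where $t_k$ attains at least half of this supremum for $f_k$. The change of coordinates from $(\Lambda(x^k))$ to $(\Lambda(f_k))$ has determinant one. By (11), the set of functionals under consideration has volume at most
$$(4de^{4\varepsilon d})^D\exp\Big(-\sum_{k<l}\Phi(t_k,t_l)\Big)\le e^{-(2V-9\varepsilon)d^2}.$$
Together with (10), this gives $\limsup d^{-2}\log\pi_d\le-2V-2\log\kappa=-\mathcal E$.

### D. Lower bound

Take $D=2d$. Consider the functionals $\sum_{j\le d}x_j\delta_{y_j}$ with
$$y_1<\dots<y_d,\qquad 0<x_j<e^{-2dg(y_j)-\varepsilon d}.$$
They are positive on squares. By (3) and (9), their norm $\|\cdot\|_*$ is at most $Cd^2e^{-\varepsilon d}\le1$ for large $d$.

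The map from $(x_j,y_j)$ to the first $2d$ moments is injective. Its Jacobian matrix is the confluent Vandermonde matrix that appears in [1], whose determinant has absolute value $\prod_jx_j\prod_{i<j}(y_i-y_j)^4$. These functionals therefore fill the volume
$$\frac{e^{-2\varepsilon d^2}}{2^d\,d!}\int_{\mathbb R^d}\prod_{i<j}(y_i-y_j)^4\prod_je^{-4dg(y_j)}\,dy.$$

Let $\mu_\delta$ be the convolution of $\mu_*$ with the centered Cauchy law of scale $\delta$. It has a bounded density. By Jensen's inequality under $\mu_\delta^{\otimes d}$, the integral is at least $\exp(-2d^2J(\mu_\delta)-O(d))$.

Smoothing replaces $\log|x-y|$ by the larger quantity $\log|x-y+2\mathbf i\delta|$, and $\int g\,d\mu_\delta\to\int g\,d\mu_*$. Hence $\limsup_{\delta\to0}J(\mu_\delta)\le V$. By (10), $\liminf d^{-2}\log\pi_d\ge-\mathcal E$. ∎

## VI. Examples

*White data.* Let $L=1$ and $\rho_1=1$. By Theorem 1, the estimates become uniformly distributed on the circle $|u-1|=\sqrt c$.

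By (8), the variables $g_k=G((x-1)^k)$ are independent, with variances $kc^k$. For $n=2$, the spurious eigenvalue is asymptotically Cauchy with center $1$ and scale $\sqrt{3c/2}$, and $N(\hat\rho_1-1)$ converges in distribution to $g_1-g_2^2/g_3$.

For $u=1+\sqrt c\,e^{\mathbf i\theta}$ and $v=1+\sqrt c\,e^{\mathbf i\phi}$, the integrand in Theorem 3 equals $\sum_{k\ge1}\frac2k\sin k\theta\sin k\phi$. Hence, for every $c$,
$$\mathcal E=\frac1{\pi^2}\sum_{k\text{ odd}}\frac8{k^3}=\frac{7\zeta(3)}{\pi^2}\approx0.853.$$

*The configurations of Figures 1 and 2 in* [1]. Take equal multiplicities. For eigenvalues $(1,3,10)$ and $c=0.1$ there are three clusters, and the estimates draw three disjoint loops, one around each eigenvalue. For $(1,3,5)$ and $c=3/8$ there is one cluster, and they draw a single loop around all three.

## VII. Discussion

Overestimating the order by a fixed amount preserves the rate $1/N$, and the spurious eigenvalues can be recognized by their weights of order $1/N$. However, the Gaussian confidence intervals obtained for $n=L$ are already invalid for $n=L+1$. Requiring an admissible solution excludes an excess of one only half of the time, but it excludes large excesses very effectively.

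Some questions remain open. Lemma 5 uses $n=o(N)$, so orders comparable to $N$ are not covered. Theorem 1 describes the bulk of the estimates, and does not say whether $L$ of them stay near the true eigenvalues when $n$ grows. In Theorem 3, the limit in $N$ is taken before the limit in $d$. Finally, the proof of Lemma 6 relies on Gaussianity.

## Appendix A. Proof of Lemma 1

*Part 1.* The function $h$ is strictly decreasing in $|\Im u|$, and strictly convex on each component of $\mathbb R\setminus\{\rho_1,\dots,\rho_L\}$. Hence $\{h<1\}$ is connected, $\partial K=\{h=1\}$, and $K$ is the closure of $\{h>1\}$. Also, $K\cap\mathbb R$ is a finite union of segments, each containing some $\rho_i$.

Every point of $K$ is thus joined within $K$ to some $\rho_i$ by a vertical and a horizontal segment. Every point of $K^r$ is joined to $K$ by one more segment, and this gives (2). Since $h$ is subharmonic away from the $\rho_i$, each component of $\{h>1\}$ contains one of them.

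*Part 2.* We have $\Im Z(u)=(1-h(u))\Im u$, and
$$\frac{Z(u)-Z(v)}{u-v}=1-\sum_i\frac{a_i}{(u-\rho_i)(v-\rho_i)}. \tag{12}$$
By the Cauchy–Schwarz inequality, the sum has modulus at most $\sqrt{h(u)h(v)}$. So $Z$ is injective off $K$, where it omits the compact real set $S'=Z(\partial K)$. Its image is open with boundary in $S'$, and therefore equals the connected set $\hat{\mathbb C}\setminus S'$.

The inverse of $Z$ agrees with $w$ near infinity. It continues $w$ with real values on $\mathbb R\setminus S'$, so $F$ has no density there. If $x=Z(u)\neq 0$ with $u\in\partial K\cap\mathbb C^+$, the density at $x$ is $\pi^{-1}\Im(-1/u)>0$. Such points are dense in $S'$ and comprise all but finitely many of its points. Hence $S'=S$.

The same description holds for $S_N$. The coefficients of the functions $Z_N$ and $h_N$ converge to those of $Z$ and $h$, so all limit points of the sets $S_N$ lie in $S$.

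*Part 3.* The set $S$ is a finite union of nondegenerate intervals, and the density is positive on $S$ outside a finite set. Since $m$ is algebraic, its Puiseux expansions bound the density of $\nu$ below by a constant times a power of the distance to a finite set. The assertion follows. ∎

## Appendix B. Proof of Lemma 4

*1) A bound off the real axis.* Let $z$ lie in a bounded set, with $\eta=\Im z\in(0,1]$. We claim that
$$\mathbb E|\Delta_N(z)|\le C\eta^{-A}, \tag{13}$$
where $A\ge1$ denotes an exponent that may change from line to line. The argument is standard.

By unitary invariance, assume $\mathbf R_N=\mathrm{diag}(r_k)$. Then $\mathbf H=M^{-1}\sum_kr_k\mathbf x_k\mathbf x_k^H$ with independent standard Gaussian vectors $\mathbf x_k$. Let $\mathbf H_k$ omit the $k$-th term, and put $q_k=M^{-1}\mathbf x_k^H(\mathbf H_k-z)^{-1}\mathbf x_k$. The resolvent identity gives
$$1+z\hat m=\frac1M\sum_k\frac{r_kq_k}{1+r_kq_k}.$$

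Let $m_0=\mathbb E\hat m$. The Poincaré inequality gives $\mathrm{Var}\,\hat m\le CM^{-2}\eta^{-4}$, and removing one term changes the trace of the resolvent by at most $1/\eta$. Hence $|\mathbb Eq_k-m_0|$ and $\mathbb E|q_k-m_0|^2$ are $O(M^{-1}\eta^{-A})$. We also have $|m_0|\ge\eta/C$, and both $|1+r_kq_k|$ and $|1+r_km_0|$ are at least $\eta/|z|$. Now use the identity
$$\frac{rq}{1+rq}-\frac{rm_0}{1+rm_0}=\frac{r(q-m_0)}{(1+rm_0)^2}-\frac{r^2(q-m_0)^2}{(1+rq)(1+rm_0)^2}.$$
Taking expectations and dividing by $m_0$ shows that $z':=Z_N(-1/m_0)=z+O(M^{-1}\eta^{-A})$.

If $|z'-z|\le\eta/2$, uniqueness gives $m_0=m_N(z')$, so $|m_0-m_N(z)|\le2|z'-z|/\eta^2$. Otherwise $M\le C\eta^{-A}$, and the trivial bound $2/\eta$ suffices. Together with the variance bound, this proves (13).

*2) Choice of the contour.* By [19], an interval $[a,b]$ with $a>0$ that lies in a fixed open interval disjoint from $S_N$ for large $N$ almost surely contains no eigenvalue for large $N$. By [20], the nonzero eigenvalues eventually lie in any neighborhood of $[\rho_1(1-\sqrt c)^2,\rho_L(1+\sqrt c)^2]$.

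With Lemma 1, it follows that w.h.p. both $F_N$ and the empirical law of the $\lambda_j$ are carried by any fixed neighborhood of $S$. The only exception is their common atom of mass $1-N/M$ at $0$ when $c<1$.

Choose a finite union $\mathcal C\subset S^r$ of contours surrounding $S$, so close to $S$ that $w(\mathcal C)\subset K^{r/2}$. If $c<1$, leave $0$ outside. Let $\mathcal O$ be the closed exterior of $\mathcal C$, including infinity.

W.h.p., $\Delta_N$ and the functions $w/w_t$ are analytic on $\mathcal O$. When $c<1$, the pole at $0$ cancels in $\Delta_N$, and in $w/w_t$ it is cancelled by the zero of $w$. Moreover, $w/w_t\to1$ uniformly in $t$ on $\mathcal C$, hence on $\mathcal O$ by the maximum principle. Therefore, w.h.p., each $w_t$ is analytic on $\mathcal O\setminus\{\infty\}$, and
$$w_t(\mathcal C)\subset K^r,\qquad \mathrm{dist}(\hat w(\mathcal O),K)\ge1/C.$$

*3) The first inequality.* W.h.p., $\Delta_N$ is analytic in a fixed bounded neighborhood $\mathcal U$ of $\mathcal C$. On that event, subharmonicity gives
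$$\|\Delta_N\|_{\mathcal C}^{1/(2A)}\le C\int_{\mathcal U}|\Delta_N|^{1/(2A)},$$
the integral being with respect to area. By (13), the right side has expectation at most $C\int_{\mathcal U}|\Im z|^{-1/2}<\infty$. So $\|\Delta_N\|_{\mathcal C}$ is tight. Moving the contour in (5) to $\mathcal C$ proves the inequality.

*4) The second inequality.* At infinity, $p_f'=(f\circ\hat w)'+O(z^{-2})$. For $u\in K$, Cauchy's formula on a large circle therefore gives
$$f'(u)=\frac1{2\pi\mathbf i}\oint\frac{p_f'(z)}{\hat w(z)-u}\,dz.$$
Moving the contour to $\mathcal C$ completes the proof. ∎

## Appendix C. Proof of Lemma 5

Let $\hat\nu=M^{-1}\sum_j\lambda_j\delta_{\lambda_j}$. We first show that $\hat\nu$ cannot concentrate on $o(N)$ intervals of small total length, adapting an argument from [21].

*1) Counting eigenvalues in short intervals.* Divide $[0,\infty)$ into cells of length $1/N$. Consider a cell $I$ with left endpoint $b>0$ and midpoint $x$, and put $z=x+\mathbf i\eta$ with $\eta=1/(2N)$. Let $n_I$ and $n_{I,l}$ count the eigenvalues of $\mathbf H$ and $\mathbf H_l$ in $I$. By interlacing, they differ by at most one.

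The $l$-th diagonal entry of the resolvent of the $N\times N$ sample covariance matrix is $-1/(z+zr_lq_l)$. Furthermore,
$$\Im(zq_l)\ge\frac{bE_l}{2M\eta},$$
where, given $\mathbf H_l$, the variable $E_l$ is a sum of $n_{I,l}$ independent standard exponential variables. Since $n_I$ is at most $2\eta$ times the imaginary part of the trace of this resolvent,
$$n_I^2\,\mathbf 1_{n_I\ge3}\le\frac{4M\eta^2}{\rho_1b}\sum_{l=1}^N\frac{n_{I,l}+1}{E_l}\,\mathbf 1_{n_{I,l}\ge2}.$$
For $n_{I,l}\ge2$, the conditional mean of $1/E_l$ is $1/(n_{I,l}-1)$. Each summand thus has mean at most $3$, and $\mathbb E\,n_I^2\le4+C/b$.

We have $\hat\nu(I)\le2bn_I/M$, and the first cell has mass at most $1/N$. Hence $\Xi=N\sum_I\hat\nu(I)^2$, summed over the cells within distance one of $S$, has bounded expectation. Let $E$ be a union of at most $k$ intervals within distance one of $S$, of total length $|E|$. It meets at most $N|E|+2k$ cells, so the Cauchy–Schwarz inequality gives
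$$\hat\nu(E)\le\Xi^{1/2}\big(|E|+2k/N\big)^{1/2}. \tag{14}$$

*2) The set where $p$ is small.* We use Cartan's minimum modulus theorem [22, Ch. I, Thm. 11]. Suppose that $p$ is analytic on $|z-x_0|\le2er$, with $|p(x_0)|=1$ and $|p|\le e^H$ there. Then for $0<\tau<3e/2$,
$$\log|p|\ge-\Big(2+\log\frac{3e}{2\tau}\Big)H$$
on $|z-x_0|\le r$, outside a union of discs whose radii sum to at most $4\tau r$.

Normalize $p\in\mathcal P_k$ so that $|p(x_0)|=\|p\|_S=1$ for some $x_0\in S$. The Bernstein–Walsh inequality for the interval of $S$ containing $x_0$ allows $H=Ck\sqrt r$. Take $\tau=r^{2\alpha}$. For small $r$, depending on $\varepsilon$ but not on $p$, the set
$$E=\{x\in[x_0-r,x_0+r]:\ |p(x)|<e^{-\varepsilon k/4}\}$$
then has length at most $8r^{2\alpha+1}$. It is a union of at most $k$ intervals.

*3) Conclusion.* Fix $B>0$, and take $r$ also so small that $(9Br)^{1/2}\le1/4$. On $\{\Xi\le B\}$, (14) gives $\hat\nu(E)\le r^\alpha/4$ for large $N$.

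The measure $\hat\nu$ converges almost surely to the atomless measure $\nu$. By Lemma 1, w.h.p. $\hat\nu([x_0-r,x_0+r])\ge r^\alpha/2$ for all $x_0\in S$. On both events, for large $N$,
$$\int p^2\,d\hat\nu\ge\tfrac14r^\alpha e^{-\varepsilon k/2}\ge e^{-\varepsilon k}.$$
The conclusion of the lemma thus fails with probability at most $C/B+o(1)$. Since $B$ is arbitrary, the lemma follows. ∎

## Appendix D. Calculation of the variance

By (5) and Appendix B,
$$G_N(f)=-\frac1{2\pi\mathbf i}\oint\Delta_N\,(f\circ w)\,dz+o_P(1)=\sum_jp(\lambda_j)-M\int p\,dF_N+o_P(1),$$
where $p$ is now the polynomial part of $f\circ w$. For complex Gaussian data, such statistics are asymptotically jointly centered Gaussian [23], with covariance
$$-\frac1{4\pi^2}\oint\!\!\oint p(z_1)\tilde p(z_2)\left[\frac{m'(z_1)m'(z_2)}{(m(z_1)-m(z_2))^2}-\frac1{(z_1-z_2)^2}\right]dz_1\,dz_2.$$
The bracket is analytic near $(\infty,\infty)$ and is $O(z_1^{-2}z_2^{-2})$. We may therefore replace $p$ and $\tilde p$ by $f\circ w$ and $\tilde f\circ w$.

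Substitute $z_1=Z(u)$ and $z_2=Z(v)$. The kernel becomes $-\partial_u\partial_v$ of the logarithm of (12). After integration by parts in both variables, the covariance equals
$$\frac1{(2\pi\mathbf i)^2}\oint\!\!\oint f'(u)\tilde f'(v)\sum_{j\ge1}\frac1j\Big(\sum_i\frac{a_i}{(u-\rho_i)(v-\rho_i)}\Big)^jdu\,dv.$$
The contour formula for divided differences gives (8).

We turn to (9), and put $\varphi=Q^2f$. By Lemma 4, the median of $|G(\varphi)|$ is at most $C\|\varphi\|_{K^r}$. The upper bound then follows from (3).

For the lower bound, write $\sigma(f)^2=\sum_js_j$, where $s_j$ is the $j$-th term of (8) for $\varphi$. Fix $u\in\partial K$. The numbers $a_i/|u-\rho_i|^2$ sum to one, so we may draw independent indices $I_1,I_2,\dots$ with these probabilities. Newton's interpolation formula reads
$$\varphi'(u)=\sum_{j=1}^{\deg\varphi}\varphi'[\rho_{I_1},\dots,\rho_{I_j}]\prod_{l<j}(u-\rho_{I_l}).$$
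Since $|u-\rho_i|^2\ge a_i$, the $j$-th term has second absolute moment at most $js_j/\min_ia_i$. Therefore
$$|\varphi'(u)|\le C\sum_{j\le\deg\varphi}\sqrt{js_j}\le C(k+1)\sigma(f).$$
The polynomial $\varphi$ vanishes at the $\rho_i$, so (2) gives $\|\varphi\|_K\le C(k+1)\sigma(f)$. As $|Q|$ is bounded below on $\partial K$, the same bound holds for $\|f\|_K$. This proves Lemma 7. ∎
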